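# Criteria for Strong Convergence of the Penalty Function Method in State Constrained Control-Affine Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider state constrained problems in which the control enters the dynamics and the cost linearly, with coefficients depending only on time. The quadratic penalty method is known to produce a weakly convergent subsequence of controls. For $C^2$ data we give pointwise criteria for strong convergence of such a subsequence, with no assumption on the number or arrangement of boundary and singular arcs. One criterion holds for every compact convex control set. For polytopes, under a pointwise regularity condition, positive definiteness of a Kelley-type matrix on an explicit subspace is sufficient. If strict complementarity also holds, semidefiniteness is necessary. For a class of linear-convex problems satisfying Slater and reachability conditions, the whole sequence converges strongly. Two examples show that strong convergence can fail even when the optimal control is unique.

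**Key words:** Optimal control, state constraints, penalty function, strong convergence, singular arcs

**AMS classification index:** 49M30, 49K15, 49J45

## 1. Introduction

The penalty function method, which goes back to Courant (cf. [3]), replaces a constraint by a term that charges for its violation. Its convergence in optimal control was studied by Okamura and Russell (cf. [15, 16]). Xing [19, Theorem 2.1] treated systems $\dot x=f(x,t)+B(t)u$ with a cost linear in $u$ and time dependent state constraints. He proved that a subsequence of the penalized optimal controls converges weakly to an optimal control. Weak convergence allows the computed controls to oscillate without ever approaching the optimal one. This paper addresses the question of when the convergence is strong.

Strong convergence is well understood when the cost is strongly convex in the control, and rates are then available (cf. [9]). For costs linear in the control, Visintin's theorem [17] gives strong convergence if the limit is bang-bang. Domínguez Corella and Wachsmuth [5] show that this is the only case in which weak convergence alone implies strong convergence. On boundary and singular arcs, therefore, a different argument is needed.

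Felgenhauer [6, 7] proved $L^1$ stability and discretization results for a scalar bang-singular-bang control under second order sufficient conditions. Aronna, Bonnans and Goh [1] developed second order conditions for one control, one first order state constraint and finitely many arcs. Exact penalties are treated in [4]. Malisani [14] states an $L^1$ convergence theorem for logarithmic barriers. That is a different approximation, and Example 3.1 below shows that the corresponding unconditional statement for the quadratic penalty is false.

We know of no earlier criterion for strong convergence of the quadratic penalty method on boundary and singular arcs in this class of problems. Section 2 gives such criteria for $C^2$ data, with several controls and several constraints of any order. The contact sets may be arbitrary, and the limiting multipliers may have singular parts. Section 2 also proves convergence of the whole sequence for a class of linear-convex problems. Section 3 contains two examples.

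## 2. Theoretical Results

Let $T=[t_0,t_1]$ and consider the problem

$$\min J(u)=\int_T[f_0(x,t)+C(t)\cdot u]\,dt \tag{2.1}$$

subject to

$$\dot x=f(x,t)+B(t)u,\quad x(t_0)=x_I,\quad x(t_1)=x_T,\quad u(t)\in U, \tag{2.2}$$

$$g_i(x(t),t)\ge0,\quad i=1,\dots,m. \tag{2.3}$$

Here $x\in R^n$, and $U\subset R^r$ is compact and convex. Throughout this section, $f_0,f,g_i,B,C$ are of class $C^2$, $|f(x,t)|\le \mathrm{const}\,(1+|x|)$, and some control satisfies (2.2)–(2.3).

Write $y^\pm=\max(\pm y,0)$ and let $0<s_k\to\infty$. Let $u^k$, with response $x^k$, minimize

$$P_k(u)=J(u)+\frac{s_k}{2}\sum_i\int_T\big(g_i(x,t)^-\big)^2dt \tag{2.4}$$

subject to (2.2). Weak convergence of controls implies uniform convergence of responses, so these minimizers exist. Since $P_k(u^k)\le J(u)$ for every admissible $u$, each weak limit point of $\{u^k\}$ solves (2.1)–(2.3). This is the conclusion of [19, Theorem 2.1].

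Let $h(\sigma)=\max_{w\in U}\sigma\cdot w$, let $\nabla$ denote the gradient in $x$, and put

$$H=p\cdot f-\lambda f_0,\qquad R_0=-B^T\nabla^2H\,B,\qquad \gamma_i=B^T\nabla g_i,\qquad G_i=B^T\nabla^2g_i\,B.$$

A superscript $k$ on such a function means evaluation along $(x^k,p^k,\lambda_k)$. Set $y_i^k=g_i(x^k,t)$ and $z_i^k=(y_i^k)^-$. For a convex set $\Phi$, write $\operatorname{dir}\Phi=\operatorname{span}(\Phi-\Phi)$.

**Lemma 2.1:** *There are $\lambda_k\ge0$ and a Lipschitz function $p^k$, not both zero, with the following properties. Put $\kappa_k=\lambda_ks_k$, $\mu_i^k=\kappa_kz_i^k$ and $\sigma^k=B^Tp^k-\lambda_kC$. Then almost everywhere*

$$\dot p^k=-\nabla H^k-\sum_i\mu_i^k\nabla g_i^k,\qquad \sigma^k\cdot u^k=h(\sigma^k). \tag{2.5}$$

*If $U$ is a polytope, then also, for almost every $t$,*

$$q^k(t,e):=e\cdot\Big(R_0^k-\sum_i\mu_i^kG_i^k\Big)e+\kappa_k\sum_{i:\,y_i^k(t)\le0}(\gamma_i^k\cdot e)^2\ge0 \tag{2.6}$$

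*for all $e\in\operatorname{dir}\Phi$, where $\Phi$ is the smallest face of $U$ containing $u^k(t)$.*

These are the maximum principle and the Kelley–Goh condition (cf. [8, 12, 13]). Because the penalty is not $C^2$ and $u^k$ is only measurable, we include a proof after that of Theorem 2.1.

Normalize these multipliers by $\lambda_k+|p^k(t_0)|+\sum_i\|\mu_i^k\|_{L^1}=1$. Then $p^k$ is bounded in variation. By weak compactness and Helly's theorem, every subsequence has a further subsequence along which

- $u^k\to\bar u$ weakly and $x^k\to\bar x$ uniformly;
- $\lambda_k\to\lambda$ and $p^k\to p$ pointwise;
- $\mu_i^k\,dt\to\mu_i$ weakly* as measures.

Fix such a subsequence. We do not assume $\lambda>0$. Functions without a superscript are evaluated along $(\bar x,p,\lambda)$, and $\nu_i$ is the density of the absolutely continuous part of $\mu_i$. Define

$$F(t)=\{w\in U:\sigma(t)\cdot w=h(\sigma(t))\},\qquad V(t)=\operatorname{dir}F(t),$$

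$$I(t)=\{i:\nu_i(t)>0,\ \gamma_i(t)\not\perp V(t)\},\qquad K(t)=\{v\in V(t):\gamma_i(t)\cdot v=0,\ i\in I(t)\},$$

$$R(t)=R_0(t)-\sum_i\nu_i(t)G_i(t).$$

When $U$ is a polytope, we call a time $t$ *regular* if the following two conditions hold.

**(R1)** If $g_i$ is active at $t$ and $\gamma_i(t)\perp V(t)$, then $\gamma_i(x,t)\perp V(t)$ for all $x$ near $\bar x(t)$.

**(R2)** If a face $\Phi$ of $F(t)$ meets $\bar u(t)+K(t)$, then the functionals $\gamma_i(t)$, $i\in I(t)$, are linearly independent on $\operatorname{dir}\Phi$.

Condition (R1) is automatic for constraints affine in $x$, and for constraints of order at least two, that is, with $\gamma_i\equiv0$. Condition (R2) is a transversality condition on first order constraints and is void when $I(t)$ is empty.

We call $t$ *strictly complementary* if $\bar u(t)$ lies in the relative interior of $F(t)$ and every active constraint with $\gamma_i(t)\not\perp V(t)$ has $\nu_i(t)>0$.

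**Theorem 2.1:** *Let $S\subset T$ be measurable. Along the subsequence fixed above, the following statements hold.*

*(a) Suppose that, for almost every $t\in S$, $\bar u(t)$ is an extreme point of*

$$F_1(t)=\Big\{w\in F(t):\sum_i\nu_i(t)\gamma_i(t)\cdot(w-\bar u(t))=0\Big\}.$$

*Then $u^k\to\bar u$ strongly in $L^2(S)$.*

*(b) Let $U$ be a polytope. Suppose that almost every $t\in S$ is regular and that $R(t)$ is positive definite on $K(t)$, which includes the case $K(t)=\{0\}$. Then $u^k\to\bar u$ strongly in $L^2(S)$.*

*(c) Let $U$ be a polytope, and let almost every $t\in S$ be regular and strictly complementary. If some subsequence of $\{u^k\}$ converges strongly in $L^2(S)$, then $R(t)$ is positive semidefinite on $K(t)$ for almost every $t\in S$.*

The proof rests on three further lemmas. Introduce the $C^1$ functions

$$N=\dot B^Tp-\lambda\dot C-B^T\nabla H,\qquad \alpha_i=\partial_tg_i+\nabla g_i\cdot f.$$

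Then

$$\dot\sigma^k=N^k-\sum_i\mu_i^k\gamma_i^k,\qquad \dot y_i^k=\alpha_i^k+\gamma_i^k\cdot u^k. \tag{2.7}$$

**Lemma 2.2:** *The functions $\Psi^k=N^k\cdot u^k-\sum_i\mu_i^k\dot y_i^k$ satisfy, in the sense of distributions,*

$$\dot\Psi^k\ge\kappa_k\sum_i(\dot z_i^k)^2+\dot N^k\cdot u^k-\sum_i\mu_i^k(\dot\alpha_i^k+\dot\gamma_i^k\cdot u^k). \tag{2.8}$$

*On compact subsets of $(t_0,t_1)$, $\kappa_k(\dot z_i^k)^2$ is bounded in $L^1$ and $\mu_i^k\dot y_i^k\to0$ in $L^1$. Moreover $N\cdot(u^k-\bar u)\to0$ in $L^1(T)$, and $N\cdot\bar u$ agrees almost everywhere with a function $\Psi$ of locally bounded variation.*

**Proof:** We omit $k$ while deriving (2.8). By (2.7), $\sigma\in W^{2,\infty}$. For almost every $t$ we have $h(\sigma(t'))\ge u(t)\cdot\sigma(t')$ for all $t'$, with equality at $t'=t$. First and second difference quotients therefore give

$$(h\circ\sigma)'=u\cdot\dot\sigma,\qquad (h\circ\sigma)''\ge u\cdot\ddot\sigma,$$

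the latter in the sense of distributions. This is a form of Kato's inequality (cf. [11]). Using $\gamma_i\cdot u=\dot y_i-\alpha_i$ and $-\dot\mu_i\dot y_i=\kappa\dot z_i^2$, we find

$$u\cdot\dot\sigma=N\cdot u-\sum_i\mu_i\dot y_i+\sum_i\mu_i\alpha_i,$$

$$u\cdot\ddot\sigma=\dot N\cdot u-\sum_i\mu_i\dot\gamma_i\cdot u+\kappa\sum_i\dot z_i^2+\sum_i\dot\mu_i\alpha_i.$$

Subtracting the derivative of $\sum_i\mu_i\alpha_i$ yields (2.8).

Write the right side of (2.8) as $\kappa_k\sum_i(\dot z_i^k)^2+\zeta^k$. By the normalization, $\zeta^k$ is bounded in $L^1$. We have $-\mu_i^k\dot y_i^k=\frac12(\mu_i^kz_i^k)'$, and $\int_T\mu_i^kz_i^k\to0$ because $z_i^k\to0$ uniformly. Hence $\Psi^k\to N\cdot\bar u$ in the sense of distributions.

Testing (2.8) with a nonnegative cutoff now bounds $\kappa_k(\dot z_i^k)^2$ in $L^1_{loc}$. On a compact subinterval,

$$\int\mu_i^k|\dot y_i^k|\le\Big(\int\mu_i^kz_i^k\Big)^{1/2}\Big(\kappa_k\int(\dot z_i^k)^2\Big)^{1/2}\to0.$$

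Thus the functions $\Psi^k-\int_{t_0}^t\zeta^k$ are essentially nondecreasing and bounded in $L^1_{loc}$. It follows that $\Psi^k$ is locally bounded in variation, and so converges to $N\cdot\bar u$ in $L^1_{loc}$. Since $N^k\to N$ boundedly and pointwise, the remaining assertions follow. ∎

The monotonicity in (2.8) resembles that of the objective along a sequence of bases in continuous linear programming (cf. [18]).

We next record that, almost everywhere,

$$\bar u\in F,\qquad N-\sum_i\nu_i\gamma_i\perp V,\qquad \nu_ig_i=0,\qquad \nu_i(\alpha_i+\gamma_i\cdot\bar u)=0. \tag{2.9}$$

The first relation is the weak limit of the maximum condition in (2.5). For the second, the functions $\sigma$ and $h\circ\sigma$ have bounded variation, and (2.7) gives $\dot\sigma=N-\sum_i\nu_i\gamma_i$ almost everywhere. If $w\in F(t)$, the nonnegative function $h\circ\sigma-\sigma\cdot w$ vanishes at $t$. So, for almost every $t$, $\dot\sigma(t)\cdot w$ has the same value for all $w\in F(t)$. The last two relations hold because $\mu_i$ is supported in $\{g_i=0\}$, where the derivative of $g_i(\bar x(t),t)$ vanishes almost everywhere.

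For the next two lemmas, let $U$ be a polytope. Discard the null set where (2.9) or $\Psi=N\cdot\bar u$ fails. Divide the rest of $T$ into finitely many measurable pieces on which $F(t)$, $I(t)$ and $I^+(t)=\{i:\nu_i(t)>0\}$ are constant.

Put $T_\delta=[\tau-\delta,\tau+\delta]$. Almost every $\tau\in(t_0,t_1)$ is *typical*, by which we mean:

- $\tau$ is a density point of the piece $\Sigma$ that contains it;
- $\tau$ is a Lebesgue point of $\bar u$ and of each $\nu_i$, and the singular part of each $\mu_i$ has mass $o(\delta)$ on $T_\delta$;
- $N$ and $\Psi$ are differentiable at $\tau$.

Fix a typical $\tau$. Limit quantities written without an argument now denote their values at $\tau$. In particular, $\dot\alpha_i$ and $\dot\gamma_i$ are the derivatives at $\tau$ along $\bar x$. Call a sequence of functions $\omega^k$ *negligible* if

$$\lim_{\delta\to0}\limsup_{k\to\infty}\frac1\delta\int_{T_\delta}|\omega^k|\,dt=0,$$

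and write $\simeq$ for equality up to a negligible sequence.

We have

$$\limsup_k\int_{T_\delta}\mu_i^k\,dt\le2\delta\nu_i+o(\delta). \tag{2.10}$$

Hence, by (2.5), $\limsup_k\sup_{T_\delta}(|x^k-\bar x(\tau)|+|p^k-p(\tau)|)=O(\delta)$. This has two consequences. First, continuous functions of $(x^k,p^k,\lambda_k,t)$ may be frozen at $\tau$ with negligible error, even when multiplied by $\mu_i^k$. Second, since $U$ is a polytope, $u^k(t)\in F$ almost everywhere on $T_\delta$ for small $\delta$ and large $k$. Thus

$$v^k:=u^k-\bar u(\tau)\in W:=F-\bar u(\tau)\subset V.$$

We claim that

$$\mu_i^k\simeq0\quad(i\notin I^+),\qquad \sum_{i\in I}\nu_i\gamma_i\cdot v^k\simeq0, \tag{2.11}$$

$$\dot z_i^k\simeq0,\qquad \dot y_i^k\simeq\gamma_i\cdot v^k,\qquad \mu_i^k\gamma_i\cdot v^k\simeq0\quad(i\in I^+). \tag{2.12}$$

The first relation is (2.10). By (2.9), the sum in (2.11) equals $N\cdot v^k$, which is negligible by Lemma 2.2 and the Lebesgue point property. If $i\in I^+$, then $\mu_i\ne0$. Since $z_i^k\to0$ uniformly, this forces $\kappa_k\to\infty$, and Lemma 2.2 gives $\dot z_i^k\simeq0$. The other two relations follow from (2.7), (2.9) and Lemma 2.2.

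**Lemma 2.3:** *If (R2) holds at $\tau$, then $\gamma_i\cdot v^k\simeq0$ and $\mu_i^k\simeq\nu_i$ for each $i\in I$.*

**Proof:** Assume $I\ne\emptyset$, and regard $y^k,z^k,\mu^k,\nu$ as vectors indexed by $I$. Define $\Gamma:V\to R^I$ by $\Gamma v=(\gamma_i\cdot v)_{i\in I}$, with adjoint $\Gamma^*$. For $\rho\in V$, let $h_W(\rho)=\max_{w\in W}\rho\cdot w$. Linear programming duality gives

$$\hat h(\rho):=\max\{\rho\cdot w:w\in W,\ \Gamma w=0\}=\min_{\theta\in R^I}h_W(\rho-\Gamma^*\theta).$$

Put $d=h_W-\hat h$. There is $c>0$ such that every minimizer $\theta$ satisfies

$$d(\rho)\ge c|\theta|. \tag{2.13}$$

Indeed, let $w_0$ attain the maximum, and let $\Phi$ be the face of $W$ having $w_0$ in its relative interior. The functional $\rho-\Gamma^*\theta$ attains its maximum over $W$ at $w_0$, so it equals $\hat h(\rho)$ throughout $\Phi$. Hence $d(\rho)\ge\max_{w\in\Phi}\theta\cdot\Gamma w$. By (R2), $\Gamma\Phi$ is a neighbourhood of zero. As there are finitely many faces, (2.13) follows.

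If $\theta,\theta'$ are minimizers for $\rho,\rho'$, then $\theta'-\theta$ is a minimizer for $\rho'-\Gamma^*\theta$, while $d(\rho-\Gamma^*\theta)=0$. So (2.13) gives $c|\theta'-\theta|\le\operatorname{Lip}(d)|\rho'-\rho|$. The minimizer $\theta(\rho)$ is therefore unique and Lipschitz in $\rho$. Clearly

$$\theta(\rho+\Gamma^*b)=\theta(\rho)+b,\qquad \hat h(\rho+\Gamma^*b)=\hat h(\rho). \tag{2.14}$$

Also, if $v\in W$ and $\rho\cdot v=h_W(\rho)$, then

$$\theta(\rho)\cdot\Gamma v=\rho\cdot v-(\rho-\Gamma^*\theta(\rho))\cdot v\ge d(\rho). \tag{2.15}$$

Let $\rho^k$ be the orthogonal projection of $\sigma^k$ on $V$, and let $\theta^k=\theta(\rho^k)$. On $T_\delta$ we have $\rho^k\cdot v^k=h_W(\rho^k)$. By (2.7), (2.9) and (2.11),

$$\dot\rho^k\simeq\Gamma^*(\nu-\mu^k).$$

Apply (2.14) with $b=\int_\tau^t(\nu-\mu^k)$. Since $\theta$ and $\hat h$ are Lipschitz, we obtain

$$\dot\theta^k\simeq\nu-\mu^k,\qquad (\hat h(\rho^k))'\simeq0.$$

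With $Y^k=(y^k)^+=y^k+z^k$, relations (2.11) and (2.12) give

$$(h_W(\rho^k))'=v^k\cdot\dot\rho^k\simeq(\nu-\mu^k)\cdot\Gamma v^k\simeq0,\qquad \dot Y^k\simeq\Gamma v^k,\qquad \nu\cdot\dot Y^k\simeq0.$$

Consequently the nonnegative function

$$\ell^k=d(\rho^k)+\nu\cdot Y^k$$

has a negligible derivative. By (2.13) and the positivity of the components of $\nu$, we have $|\theta^k|+|Y^k|\le M\ell^k$ for a constant $M$. Since $\mu^k\cdot Y^k=0$, inequality (2.15) yields

$$(\theta^k\cdot Y^k)'\ge\ell^k-\omega^k\ell^k$$

with a negligible $\omega^k\ge0$.

For $\epsilon>0$, put $Z=\theta^k\cdot Y^k/(\ell^k+\epsilon)$. Then $|Z|\le M|Y^k|$ and

$$\dot Z\ge\frac{\ell^k}{\ell^k+\epsilon}-\omega^k-M^2|\dot\ell^k|.$$

Integrating over $T_\delta$ and letting $\epsilon\to0$, we get

$$\operatorname{meas}(T_\delta\cap\{\ell^k>0\})\le\int_{T_\delta}(\omega^k+M^2|\dot\ell^k|)\,dt+M|Y^k(\tau+\delta)|+M|Y^k(\tau-\delta)|.$$

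By (2.9), $g_i(\bar x(t),t)$ and its derivative vanish at $\tau$ for $i\in I$. So $\lim_kY^k(\tau\pm\delta)=o(\delta)$, and the indicator $1_{\{\ell^k>0\}}$ is negligible.

On $\{\ell^k=0\}$, the Lipschitz functions $Y^k$ and $\theta^k$ vanish, and so do their derivatives almost everywhere. Hence $\Gamma v^k\simeq0$ and $(\mu^k-\nu)1_{\{\ell^k=0\}}\simeq0$. The set $\{\ell^k=0\}$ thus accounts for the whole mass allowed by (2.10), up to $o(\delta)$. Therefore the nonnegative functions $\mu_i^k1_{\{\ell^k>0\}}$ are negligible too, and $\mu^k\simeq\nu$. ∎

Choose a smooth $\phi\ge0$, supported in $(-1,1)$ and positive on $[-\frac12,\frac12]$, with integral one. Put $\phi_\delta(t)=\delta^{-1}\phi((t-\tau)/\delta)$. The next lemma uses neither (R1) nor (R2).

**Lemma 2.4:** *At a typical time,*

$$\limsup_{\delta\to0}\limsup_{k\to\infty}\int\phi_\delta\Big[v^k\cdot R_0v^k-\sum_{i\in I^+}\mu_i^k\big(2\dot\gamma_i\cdot v^k+v^k\cdot G_iv^k\big)\Big]dt\le0. \tag{2.16}$$

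**Proof:** Write $w=\bar u(\tau)$. From (2.8),

$$(\Psi^k-N^k\cdot w)'\ge\dot N^k\cdot v^k-\sum_i\mu_i^k\big(\dot\alpha_i^k+\dot\gamma_i^k\cdot(w+v^k)\big). \tag{2.17}$$

The chain rule and (2.5) give, for a constant vector $b$,

$$\dot N^k\simeq b+R_0v^k-\sum_i\mu_i^k(\dot B^T-B^Tf_x^T)\nabla g_i,$$

$$\mu_i^k\dot\gamma_i^k\simeq\mu_i^k(\dot\gamma_i+G_iv^k),\qquad \mu_i^k\dot\alpha_i^k\simeq\mu_i^k(\dot\alpha_i+B^T\nabla\alpha_i\cdot v^k).$$

Furthermore,

$$(\dot B^T-B^Tf_x^T)\nabla g_i+B^T\nabla\alpha_i+G_iw=\dot B^T\nabla g_i+B^T\nabla\partial_tg_i+B^T\nabla^2g_i\,(f+Bw)=\dot\gamma_i.$$

Up to a negligible sequence, the right side of (2.17) is therefore the bracket in (2.16) plus

$$b\cdot v^k-\sum_{i\in I^+}\mu_i^kc_i,\qquad\text{where } c_i=\dot\alpha_i+\dot\gamma_i\cdot w.$$

Test (2.17) with $\phi_\delta$, and let first $k\to\infty$ and then $\delta\to0$. The two additional terms contribute $-\sum_{i\in I^+}\nu_ic_i$. The left side tends to $\dot\Theta(\tau)$, where $\Theta(t)=\Psi(t)-N(t)\cdot w$.

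It remains to compute this derivative. For $t\in\Sigma$ we have $\bar u(t)-w\in V$, so (2.9) gives

$$\Theta(t)=\sum_{i\in I^+}\nu_i(t)\gamma_i(t)\cdot(\bar u(t)-w)=-\sum_{i\in I^+}\nu_i(t)\big(\alpha_i(t)+\gamma_i(t)\cdot w\big).$$

Each factor in the last parentheses vanishes at $\tau$ and has derivative $c_i$ there. Since $\tau$ is typical, there are points of $\Sigma\setminus\{\tau\}$ tending to $\tau$ along which all $\nu_i(t)\to\nu_i(\tau)$. Hence $\dot\Theta(\tau)=-\sum_{i\in I^+}\nu_ic_i$. The two contributions cancel, leaving (2.16). ∎

**Proof of Theorem 2.1:** (a) Every subsequence of $\{u^k\}$ has a further subsequence generating a Young measure, that is, a measurable family of probability measures on $U$ that represents the weak limits of Carathéodory functions of $u^k$ (cf. [2]). Its barycentre is $\bar u(t)$.

Both $h(\sigma)-\sigma\cdot u^k\ge0$ and $|N\cdot(u^k-\bar u)|$ have integrals tending to zero. By (2.9), the Young measure is therefore supported in $F_1(t)$ for almost every $t$. A probability measure on a compact convex set whose barycentre is an extreme point is a point mass. Hence $\int_S|u^k-\bar u|^2\to0$.

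For (b) and (c) we use the following observation. If $\psi^k\ge0$ is uniformly bounded and negligible at almost every $\tau\in S$, then $\int_S\psi^k\to0$. Indeed, each weak* limit point of $\psi^k$ has integral $o(\delta)$ over $T_\delta$ at these $\tau$, and so vanishes almost everywhere on $S$.

(b) Let $\tau\in S$ be typical and satisfy the hypotheses. If $i\in I^+\setminus I$, then $\gamma_i(t)\perp V$ on $\Sigma$, whence $\dot\gamma_i\perp V$. By (R1), the form $G_i$ vanishes on $V$. These indices contribute nothing to (2.16) or to $R$ on $V$.

If $i\in I$, Lemma 2.3 allows us to replace $\mu_i^k$ by $\nu_i$ in (2.16). The terms linear in $v^k$ then vanish in the limit, by weak convergence and the Lebesgue point property. Thus

$$\limsup_{\delta\to0}\limsup_{k\to\infty}\int\phi_\delta\,v^k\cdot Rv^k\,dt\le0.$$

Since $R$ is positive definite on $K$, there are $c,M>0$ such that

$$v\cdot Rv\ge c|v|^2-M\sum_{i\in I}(\gamma_i\cdot v)^2\quad\text{for } v\in V.$$

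Lemma 2.3 now shows that $|v^k|^2$ is negligible. Hence so is $|u^k(t)-\bar u(t)|^2$, and the observation proves (b).

(c) By Lemma 2.3 and the observation applied to $\min(1,|\mu_i^k(t)-\nu_i(t)|)$, we have $\mu_i^k\to\nu_i$ in measure on $\{t\in S:i\in I(t)\}$. Pass to a subsequence along which these convergences, and $u^k\to\bar u$, hold almost everywhere on the respective sets. Fix a time $t\in S$ outside all exceptional null sets.

For large $k$, $u^k(t)$ belongs to $F(t)$ and is close to $\bar u(t)$, so it lies in the relative interior of $F(t)$. Let $e\in K(t)$. By (R2), there are $e^k\in V(t)$ with $e^k\to e$ and $\gamma_i^k(t)\cdot e^k=0$ for all $i\in I(t)$.

Insert $e^k$ in (2.6). For large $k$, inactive constraints contribute nothing. Neither do active constraints outside $I(t)$, by strict complementarity and (R1). The sum multiplied by $\kappa_k$ therefore vanishes, and passing to the limit gives $e\cdot R(t)e\ge0$. ∎

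**Proof of Lemma 2.1:** We omit $k$. For any $(\lambda,\pi)\in R^{1+n}$, let $p$ solve the adjoint equation in (2.5) with $p(t_1)=\pi$. Then $p$, $\sigma$ and $q$ depend linearly on $(\lambda,\pi)$. Consider the linear forms

$$-\lambda,\qquad \Lambda_w=\int_T\sigma\cdot(w-u)\,dt,\qquad \Lambda_{E,e}=-\frac12\int_Eq(t,e)\,dt.$$

Here $w$ is any measurable $U$-valued function, and $(E,e)$ is any measurable set and vector such that $u(t)\pm e\in U$ on $E$.

Suppose all these forms are nonpositive at some $(\lambda,\pi)\ne0$. Then $\lambda\ge0$ and (2.5) holds. For a polytope, (2.6) follows by taking countable dense sets of vectors $e$ parallel to each face, and using homogeneity and continuity in $e$.

Suppose instead that no such point exists. The forms then generate the whole dual space as a convex cone. Express each of the forms $\lambda\pm\pi_j$ as a nonnegative combination of them, and take convex combinations. We obtain finitely many $w_l$ and $(E_j,e_j)$, and continuous functions $a_j,b_l,c\ge0$ on the ball $\{|\beta|_1\le1\}\subset R^n$, such that

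$$\sum_lb_l\Lambda_{w_l}+\sum_ja_j^2\Lambda_{E_j,e_j}=(\vartheta+c)\lambda+\vartheta\,\beta\cdot\pi. \tag{2.18}$$

By scaling, $\vartheta>0$ and the $a_j$ can be made as small as we wish.

Choose functions $\chi_j\in C_c^\infty(0,1)$ that are orthonormal in $L^2$ and orthogonal to affine functions. Divide $T$ into equal cells of length $\epsilon$, and transplant $\chi_j$ and $\chi_j'$ to each cell. Define $\xi_j$, with $\xi_j(t_0)=0$, as follows. If $E_j$ fills at least half of a cell, let $\dot\xi_j$ on $E_j$ be $\chi_j'$ minus its projection onto quadratic polynomials in $L^2(E_j\cap\text{cell})$. In all other cases let $\dot\xi_j=0$.

The function $\chi_j'$ is orthogonal to quadratics on the whole cell. So, where $E_j$ has relative measure $1-\delta\ge\frac12$, the projection is uniformly $O(\delta)$ and $\xi_j/\epsilon=\chi_j+O(\delta)$. Thus $\dot\xi_j$ is bounded independently of $\epsilon$, and the Lebesgue density theorem gives

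$$\epsilon^{-2}\xi_j\xi_l\to\delta_{jl}1_{E_j}\quad\text{weakly* in }L^\infty. \tag{2.19}$$

By construction, $\xi_j$ vanishes at the nodes and is orthogonal to affine functions on each cell. Its primitive is therefore $O(\epsilon^2)$, vanishes at the nodes, and has mean zero on each cell. Integration by parts shows that, for every Lipschitz function $\psi$,

$$\int_{t_0}^t\psi\xi_j=O(\epsilon^2),\qquad \int_T\psi\xi_j=o(\epsilon^2). \tag{2.20}$$

Put $\eta=\sum_ja_j\xi_je_j$ and $\tilde u=u+\dot\eta+\epsilon^2\sum_lb_l(w_l-u)$. Fix $\vartheta$ so small that $\tilde u$ takes values in $U$ for all small $\epsilon$; this is possible by convexity. Let $x+\Delta$ be the response of $\tilde u$ from $x_I$. Then

$$(\Delta-B\eta)'=(f_xB-\dot B)\eta+O(|\Delta-B\eta|+\epsilon^2),$$

so (2.20) and Gronwall's inequality give $\Delta=B\eta+O(\epsilon^2)$.

Let $\mathcal H=H-\frac\kappa2\sum_i(g_i^-)^2$, regarded as a function of $x$. Differentiating $p\cdot\Delta$ gives the identity

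$$\pi\cdot\Delta(t_1)-\lambda\big(P(\tilde u)-P(u)\big)=\int_T\sigma\cdot(\tilde u-u)+\int_T\big[\mathcal H(x+\Delta)-\mathcal H(x)-\nabla\mathcal H(x)\cdot\Delta\big].$$

Since $\dot\sigma$ is Lipschitz, (2.20) gives $\int_T\sigma\cdot\dot\eta=o(\epsilon^2)$. For fixed $y$ and small $b$,

$$((y+b)^-)^2\le(y^-)^2-2y^-b+1_{\{y\le0\}}b^2.$$

By dominated convergence, for $\lambda\ge0$ the last integral in the identity is thus at least $-\frac12\int_Tq(t,\eta)\,dt-o(\epsilon^2)$. Using (2.18) and (2.19), we obtain, uniformly in $\beta$,

$$\pi\cdot\Delta(t_1)-\lambda\big(P(\tilde u)-P(u)\big)\ge\epsilon^2\big(\vartheta\lambda+\vartheta\,\beta\cdot\pi-o(1)\big).$$

Taking $(\lambda,\pi)=(1,0)$ gives $P(\tilde u)<P(u)$ for small $\epsilon$. Taking $\lambda=0$ and letting $\pm\pi$ run through a basis gives $\Delta(t_1)=\epsilon^2(\vartheta\beta+o(1))$. By Brouwer's theorem, the map $\beta\mapsto\beta-\Delta(t_1)/(\vartheta\epsilon^2)$ has a fixed point in the ball. For that $\beta$, the control $\tilde u$ satisfies (2.2), contradicting the optimality of $u$. ∎

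Part (a) of Theorem 2.1 contains the bang-bang case of [5, 17]. It also covers every time at which $F(t)$ is a segment that is not orthogonal to $\sum_i\nu_i\gamma_i$. Unlike the results in [1, 6, 7], the theorem prescribes no sequence of arcs. Parts (a) and (b) use only (2.5) and the uniform convergence $z_i^k\to0$. They therefore apply also to extremals of the penalized problems whose constraint violation tends to zero.

We now turn to a linear-convex problem, similar to that of [19, Theorem 2.2]:

$$f=A(t)x+a(t),\qquad g_i=D_i(t)\cdot x+d_i(t). \tag{2.21}$$

Here the hypotheses can be placed on the data alone, and neither (R2) nor strict complementarity is required.

**Theorem 2.2:** *Let (2.21) hold and let $U$ be a polytope. Assume that*

*(i) some admissible response satisfies all constraints (2.3) strictly on $T$, and $x_T$ is interior to the set reachable from $x_I$ without state constraints;*

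*(ii) $f_0$ is convex in $x$ and $B^T\nabla^2f_0\,B$ is positive definite;*

*(iii) for each $i$, the vectors $B(t)^TD_i(t)$, $t\in T$, lie on one line through the origin.*

*Then (2.1)–(2.3) has a unique optimal control, and the whole sequence $\{u^k\}$ converges to it strongly in $L^2(T)$.*

Condition (iii) is automatic if $r=1$, or if $B$ and the $D_i$ are constant.

**Proof:** Let $\tilde x$ be the response from $x_I$ of any $U$-valued control. Integrate the derivative of $p^k\cdot(\tilde x-x^k)$, using (2.5) and $\mu_i^ky_i^k\le0$. This gives

$$p^k(t_1)\cdot(\tilde x(t_1)-x_T)+\sum_i\int_T\mu_i^k\,g_i(\tilde x,t)\,dt\le M\lambda_k,$$

with $M$ independent of $k$ and $\tilde x$. The strictly admissible response yields $\|\mu_i^k\|_{L^1}=O(\lambda_k)$. The reachability assumption then yields $|p^k(t_1)|=O(\lambda_k)$, and the adjoint equation gives $|p^k(t_0)|=O(\lambda_k)$. By the normalization,

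$$\inf_k\lambda_k>0. \tag{2.22}$$

Only (2.21) and (i) have been used so far.

Take any convergent subsequence as before and a typical time. In (2.16), $G_i=0$, and $R_0=\lambda B^T\nabla^2f_0B$ is positive definite. For $i\in I$, condition (iii) makes $\dot\gamma_i$ a multiple of $\gamma_i$, so $\mu_i^k\dot\gamma_i\cdot v^k\simeq0$ by (2.12). For $i\in I^+\setminus I$, we have $\dot\gamma_i\perp V$ as in the proof of Theorem 2.1(b). Hence $|v^k|^2$ is negligible, and the subsequence converges strongly.

It remains to prove uniqueness. Let $u,\tilde u$ be optimal, with responses $x,x+\Delta$. By convexity, $f_0(\cdot,t)$ is affine on the segment from $x(t)$ to $x(t)+\Delta(t)$. Thus $Q\Delta=0$, where $Q=\nabla^2f_0(x(t),t)$. Following Goh (cf. [8]), put $\xi=\int_{t_0}^t(\tilde u-u)$ and $\zeta=\Delta-B\xi$. Then

$$\xi=-(B^TQB)^{-1}B^TQ\zeta,\qquad \dot\zeta=A\zeta+(AB-\dot B)\xi,\qquad \zeta(t_0)=0.$$

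So $\zeta=0$, $\xi=0$ and $\tilde u=u$. Every subsequence of $\{u^k\}$ thus has a further subsequence converging strongly to the same control. ∎

## 3. Two Examples

In the first example, the sign of $R$ decides the mode of convergence, although it has no effect on the optimal control.

**Example 3.1:** Let $0<|a|<\frac12$. Minimize

$$J=\int_0^5(x_1+ax_2^2)\,dt$$

subject to

$$\dot x_1=x_2,\quad \dot x_2=u,\quad |u|\le1,\quad x(0)=x(5)=(1,0),\quad x_1\ge0.$$

Let $\bar u$ take the values $-1,1,0,1,-1$ on the five successive unit intervals. Its response lies on the boundary during $[2,3]$.

Every admissible response satisfies $x_1\ge\bar x_1$. On $[0,1]$ this follows from $u\ge-1$. Extended by the constant $1$, $x_1$ is a nonnegative function on the line with $|\ddot x_1|\le1$. Hence $\dot x_1^2\le2x_1$, so $\sqrt{2x_1}$ is 1-Lipschitz. This gives $x_1\ge(2-t)^2/2=\bar x_1$ on $[1,2]$. The inequality is trivial on $[2,3]$ and follows by symmetry on $[3,5]$. Integration by parts now gives

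$$J(u)-J(\bar u)=\int_0^5(x_1-\bar x_1)\big(1-a(u+\bar u)\big)dt\ge(1-2|a|)\|x_1-\bar x_1\|_{L^1}.$$

Thus $\bar u$ is the unique optimal control for either sign of $a$.

The control $u=0$ is strictly admissible and the system is controllable, so (i) and (2.22) hold. Here $\gamma_1=0$ and $R=2\lambda a$. If $a>0$, Theorem 2.2 gives $u^k\to\bar u$ strongly. If $a<0$, (2.6) forces $|u^k|=1$ almost everywhere, so

$$\int_2^3|u^k-\bar u|^2dt=1\quad\text{for every }k.$$

No subsequence converges strongly, in agreement with Theorem 2.1(c). The condition on $R$ is therefore a condition for convergence of the method. On boundary arcs it is not a necessary condition for optimality.

The second example shows that some smoothness beyond the continuity assumed in [19] is needed, even for a first order constraint.

**Example 3.2:** Let $c$ be continuous and positive. Minimize $\int_0^3c(t)x\,dt$ subject to

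$$\dot x=u,\quad |u|\le1,\quad x(0)=x(3)=1,\quad x\ge0.$$

The unique optimal control takes the values $-1,0,1$ on the successive unit intervals, since its response is the smallest admissible one.

Suppose first that $c\in C^2$. Then (2.22) holds. By (2.9), $\nu_1=\lambda c>0$ almost everywhere on $\{\sigma=0\}$. So $F_1(t)$ is a single point for almost every $t$, and Theorem 2.1(a) gives strong convergence of the whole sequence.

Now let $c$ be continuous, positive and nowhere approximately differentiable; such functions exist (cf. [10]). Then $c$ agrees with no Lipschitz function on a set of positive measure. The classical maximum principle gives

$$\dot p^k=\lambda_k\big(c-s_k(x^k)^-\big),\qquad u^k=\operatorname{sign}p^k\ \text{ where } p^k\ne0.$$

If $\lambda_k=0$, then $p^k$ is a nonzero constant. If $\lambda_k>0$, then $c=s_k(x^k)^-$ almost everywhere on $\{p^k=0\}$, so this set is null. In either case $|u^k|=1$ almost everywhere, and no subsequence converges strongly.

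## 4. Concluding Remarks

For $C^2$ data, Theorem 2.1 strengthens the weak convergence in [19] to strong convergence under pointwise conditions on the limit. For polytopes, at regular and strictly complementary times, the sufficient and the necessary condition differ only as definiteness differs from semidefiniteness. Since the controls are bounded, each strong convergence statement holds in every $L^q$ with $q<\infty$.

Some cases remain open. Unless part (a) applies, the theorem does not decide the case in which $R$ is semidefinite and singular on $K$. This case includes boundary arcs of order two or higher in problems with linear dynamics and linear cost. We have not shown that (R1) and (R2) are necessary, parts (b) and (c) are proved only for polytopes, and no rate of convergence is claimed.
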